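\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathptmx,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=2pt,itemsep=1pt,parsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}

\title{Throughput Matching and Quantiles:\\A Short Proof for Battery Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A price forecast trained for battery dispatch need not have an accurate level. Mukherjee and Panda showed that
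the SPO+ and perturbed Fenchel--Young losses prefer the level at which a helper dispatch problem charges as
much energy, on average, as a battery with perfect foresight. We give a shorter proof of all five parts of their
theorem. Ranking the units of charged energy by marginal value turns either loss, as a function of the level,
into a newsvendor cost. The preferred level is then a rescaled quantile of one random variable, and each part of
the theorem is an elementary property of its distribution function. This single construction replaces a
differentiation under the expectation, a monotonicity lemma and two asymptotic estimates. It also proves the
general version of the theorem and extends it to arbitrary compact feasible sets.
\end{abstract}

\section{Introduction}\label{sec:intro}
In decision-focused learning, a forecast is judged by the decision that an optimization model derives from it
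\citep{elmachtoub2022}. For a battery, that decision depends mostly on price spreads and only weakly on the
common level of prices. \citet{mukherjee2026} determined which level two standard training losses prefer, and
showed that a high level becomes costly when the forecast is clipped at a price cap. We ask how simply the
preferred level can be derived.

Let a schedule $z$ earn $J(\pi,z)$ at prices $\pi$ and charge $T(z)\in[0,\bar T]$ MWh. For a battery with
round-trip efficiency $\eta<1$ and equal initial and final charge,
\begin{equation}\label{eq:shift}
J(\pi+k\1,z)=J(\pi,z)-k(1-\eta)T(z).
\end{equation}
Let $\hat p$ be a forecast of the prices $p$, let $z^\star$ be optimal at $p$, and let $\Phi(k)$ be the expected
SPO+ loss of $\hat p+k\1$. The main theorem of \citet[Theorem~3]{mukherjee2026} identifies the minimizers of
$\Phi$ as the solutions of the \emph{throughput-matching} condition
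\begin{equation}\label{eq:intro-matching}
\E\,T^-(2\hat p-p+2k\1)\ \le\ \E\,T(z^\star)\ \le\ \E\,T^+(2\hat p-p+2k\1),
\end{equation}
where $T^-$ and $T^+$ are the least and greatest values of $T$ over optimal schedules. It also gives the
derivatives of $\Phi$, the existence, sign and size of the minimizers, and a Fenchel--Young analogue.

The key observation is that \eqref{eq:intro-matching} is the definition of a quantile. Rank the $\bar T$ units
of energy that the battery could charge by their marginal value at the prices $2\hat p-p$. By \eqref{eq:shift},
shifting the forecast by $k$ puts a fee $\delta=2(1-\eta)k$ on each unit, and the battery keeps the units that
are worth more than the fee. If $X$ is the value of a random unit on a random day, then
\begin{equation}\label{eq:newsvendor}
\Phi(k)=\text{constant}+\bar T\,\E(X-\delta)_++\delta\,\E\,T(z^\star).
\end{equation}
This is the cost of a newsvendor who orders $\delta$ against demand $X$. It is smallest at the quantiles of $X$
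of order $1-\E\,T(z^\star)/\bar T$.

\subsection{Related literature}
The theorems proved here are due to \citet{mukherjee2026}, as is the use of \eqref{eq:shift} to read a level
shift as a buying cost. Theirs is the only earlier proof that we know. The SPO+ loss comes from
\citet{elmachtoub2022}, who note that it reduces to the hinge loss in binary classification.
\citet{blondel2020} developed Fenchel--Young losses, and \citet{berthet2020} introduced the perturbed version
and its moment-matching optimality condition. \citet{xu2026} study when the expected SPO+ loss has a unique
minimizer up to directions that do not affect decisions. \citet{moraveji2026} record its invariance under level
shifts when total consumption is fixed.

Our tools are classical. Taking units in order of marginal value is the greedy rule of \citet{dantzig1957} for
the continuous knapsack problem. Applying it to the slopes of a concave envelope is the standard treatment of
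the relaxed multiple-choice knapsack problem \citep{sinha1979,zemel1980}. That quantiles minimize costs of the
form \eqref{eq:newsvendor} is basic to inventory theory \citep{arrow1951} and quantile regression
\citep{koenker1978}. \citet{rockafellar2014} develop the correspondence between convex functions and
distribution functions, and \citet{milgrom2002} give integral formulas for general value functions. In
predict-then-optimize learning, \citet{guler2020} use the breakpoints of a parametric value function for
coordinate search. We prove the few facts that we need directly.

\subsection{Contributions}
Our contribution is the reduction of throughput matching to a quantile problem. Lemma~\ref{lem:merit} solves
the helper problem for all level shifts at once, and Proposition~\ref{prop:rep} averages this solution.
Theorem~\ref{thm:main}, which is Theorem~3 of \citet{mukherjee2026} with the same hypotheses and conclusions,
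can then be read off a distribution function. Ties between schedules, atoms in the price distribution and the
nonconvex ban on simultaneous charging and discharging are all allowed.

The same formula gives the statements about level shifts in their general Theorem~1
(Theorem~\ref{thm:general} below). It also shows that their sufficient condition for a nonempty bounded set of
minimizers is necessary (Remark~\ref{rem:sharp}), and that the feasible set need not have finitely many extreme
points (Remark~\ref{rem:compact}).

Section~\ref{sec:model} sets up the model, Section~\ref{sec:theory} states the results, and
Section~\ref{sec:impl} compares the two proofs. All proofs are in the electronic companion
(Section~\ref{app:proofs}).

\section{Battery dispatch and decision-focused losses}\label{sec:model}
We use the model of \citet{mukherjee2026}. A day consists of $H$ blocks of length $\Delta$. The set $\F$
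contains the schedules $z=(c,d,x)$ of charging power, discharging power and stored energy with
\[
x_t=x_{t-1}+\Delta(\eta_cc_t-d_t/\eta_d),\quad 0\le c_t\le\bar c,\quad 0\le d_t\le\bar d,\quad c_td_t=0,\quad
0\le x_t\le B,\quad x_0=x_H=\bar x .
\]
Put $\eta=\eta_c\eta_d$. With unit costs $\omega_b$ for buying and $\omega_s$ for selling, the profit, best
profit and charged energy are
\[
J(\pi,z)=\Delta\sum_t\big[(\pi_t-\omega_s)d_t-(\pi_t+\omega_b)c_t\big],\qquad
\Pi^\star(\pi)=\max_{z\in\F}J(\pi,z),\qquad T(z)=\Delta\sum_tc_t .
\]
The set $\F$ is a finite union of polytopes, so $\conv\F$ is a polytope. Idling is feasible, so $T$ maps
$\conv\F$ onto $[0,\bar T]$, where $\bar T=\max_\F T$.

Adding $\delta\in\mathbb R$ to the buying cost changes the profit to $J(\pi,z)-\delta T(z)$. We write
$T^-_\delta(\pi)$ and $T^+_\delta(\pi)$ for the least and greatest values of $T$ over the maximizers of this
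profit in $\F$, and $T^\pm=T^\pm_0$.

Prices $p$ and forecasts $\hat p$ are random vectors with finite first moments. Since $\F$ is bounded, the
losses below are then integrable. A fixed measurable rule selects a schedule $z^\star$ that is optimal at $p$.

\begin{definition}[Decision-focused losses]\label{def:losses}
Let $\sigma>0$ and let $Z$ be an independent standard normal vector. The \emph{SPO+ loss} and the
\emph{perturbed Fenchel--Young loss} are
\[
\ell(\hat p,p)=\Pi^\star(2\hat p-p)-2J(\hat p,z^\star)+\Pi^\star(p),\qquad
L_\sigma(\hat p,p)=\E_Z\,\Pi^\star(\hat p+\sigma Z)-J(\hat p,z^\star).
\]
\end{definition}

The first term of each loss is the value of a \emph{helper problem} at a \emph{comparison price} $Y$. Set
\begin{equation}\label{eq:cases}
(\rho,Y)=(2,\ 2\hat p-p)\ \text{ for }\ell,\qquad(\rho,Y)=(1,\ \hat p+\sigma Z)\ \text{ for }L_\sigma .
\end{equation}
In both cases the expected loss of the shifted forecast $\hat p+k\1$ is
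\begin{equation}\label{eq:phi}
\Phi(k)=\E\big[\Pi^\star(Y+\rho k\1)-\rho J(\hat p+k\1,z^\star)\big]+\text{constant}.
\end{equation}

\section{The level shift as a quantile}\label{sec:theory}
Section~\ref{sec:merit} constructs the random variable $X$. Section~\ref{sec:battery} uses it for batteries,
and Section~\ref{sec:general} for other decision problems.

\subsection{Marginal values of charged energy}\label{sec:merit}
Suppose $\bar T>0$. For $y\in[0,\bar T]$, let
\[
W_\pi(y)=\max\{J(\pi,z):z\in\conv\F,\ T(z)=y\}
\]
be the best profit of a mixture of schedules that charges $y$ MWh. Its graph is the upper boundary of the convex
polygon $\{(T(z),J(\pi,z)):z\in\conv\F\}$. Its right derivative $w_\pi$ is therefore a nonincreasing step
function on $(0,\bar T)$. We call $w_\pi(s)$ the \emph{marginal value} of unit $s$, and write $|\cdot|$ for the
length of a subinterval of $(0,\bar T)$.

\begin{lemma}[Merit order]\label{lem:merit}
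The function $(\pi,s)\mapsto w_\pi(s)$ is measurable, and for all $\pi$ and $\delta$,
\begin{gather*}
\max_{z\in\F}\{J(\pi,z)-\delta T(z)\}=W_\pi(0)+\int_0^{\bar T}\big(w_\pi(s)-\delta\big)_+\,ds,\\
T^-_\delta(\pi)=|\{w_\pi>\delta\}|,\qquad T^+_\delta(\pi)=|\{w_\pi\ge\delta\}|.
\end{gather*}
\end{lemma}

So the battery takes each unit worth more than $\delta$ and leaves each unit worth less. The gap between $T^-$
and $T^+$ consists of the units worth exactly $\delta$. Now draw $U$ uniformly from $(0,\bar T)$, independently
of everything else, and put
\begin{equation}\label{eq:X}
X=w_Y(U),\qquad G(\xi)=\PP(X\le\xi),\qquad\tau=1-\E\,T(z^\star)/\bar T .
\end{equation}

\begin{proposition}[The loss is an integrated distribution function]\label{prop:rep}
For either loss, every $k$ and $\delta=\rho(1-\eta)k$, we have $T^\pm(Y+\rho k\1)=T^\pm_\delta(Y)$ and
\begin{gather}
\Phi(k)=\Phi(0)+\bar T\int_0^\delta\big(G(\xi)-\tau\big)\,d\xi,\label{eq:rep}\\
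\E\,T^-_\delta(Y)=\bar T\big(1-G(\delta)\big),\qquad\E\,T^+_\delta(Y)=\bar T\big(1-G(\delta-)\big).\label{eq:tails}
\end{gather}
\end{proposition}

\subsection{Batteries with energy loss: throughput matching}\label{sec:battery}
\begin{assumption}[Excess throughput]\label{ass:over}
$\E\,T^-(Y)>\E\,T(z^\star)$.
\end{assumption}

This assumption enters only part (iii) of the next result.

\begin{theorem}[Loss-minimizing level shift; Theorem~3 of \citealp{mukherjee2026}]\label{thm:main}
Let $\eta<1$, let $\Phi(k)=\E\,\ell(\hat p+k\1,p)$ and $K^\star=\argmin_k\Phi(k)$, and let
$(\rho,Y)=(2,2\hat p-p)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\Phi$ is convex, and $\Phi'_\pm(k)=-\rho(1-\eta)\,\E\big[T^\mp(Y+\rho k\1)-T(z^\star)\big]$.
\item \emph{Throughput matching.} $K^\star$ is the set of solutions of
\begin{equation}\label{eq:matching}
\E\,T^-(Y+\rho k\1)\le\E\,T(z^\star)\le\E\,T^+(Y+\rho k\1).
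\end{equation}
However ties are broken, the expected throughput of the helper problem is nonincreasing in $k$. When
$0<\E\,T(z^\star)<\bar T$, the set $K^\star$ is a nonempty compact interval.
\item \emph{Direction.} Assumption~\ref{ass:over} implies $K^\star\subseteq(0,\infty)$.
\item \emph{Size.} With $D^\star=\{\delta:\E\,T^-_\delta(Y)\le\E\,T(z^\star)\le\E\,T^+_\delta(Y)\}$, we have
$K^\star=D^\star/(\rho(1-\eta))$. Hence $\min K^\star\to\infty$ as $\eta\to1$, provided that
$\min D^\star\ge\delta_0>0$ for all $\eta$ close to one.
\item \emph{Fenchel--Young.} Parts (i)--(iv) also hold for $\Phi(k)=\E\,L_\sigma(\hat p+k\1,p)$, with
$(\rho,Y)=(1,\hat p+\sigma Z)$.
\end{enumerate}
\end{theorem}

The proof shows that $D^\star$ is the set of $\tau$-quantiles of $X$, that is, the set of $\delta$ with
$G(\delta-)\le\tau\le G(\delta)$. Assumption~\ref{ass:over} says that $G(0)<\tau$.

\textbf{A two-period example.} An empty battery can buy up to 1~MWh in the first period and sell what is left
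of it in the second. Let $\eta=0.8$, $\omega_b=1$ and $\omega_s=0$, so that every unit has the value
$w_\pi=0.8\pi_2-\pi_1-1$. Suppose $p_2=10$, and $p_1$ equals $0$, $4$ or $8$ with probabilities $1/4$, $1/4$
and $1/2$. With perfect foresight the battery trades on half of the days, so $\tau=1/2$. For the unbiased
forecast $\hat p=(5,10)$ and the SPO+ loss, $X$ equals $-3$, $1$ or $5$ with the same probabilities. Its medians
form $D^\star=[1,5]$, and so $K^\star=[2.5,12.5]$.

\begin{remark}[The existence condition is necessary]\label{rem:sharp}
Let $\bar T>0$. If $\E\,T(z^\star)=0$, then $D^\star=\{\delta:G(\delta)=1\}$. If $\E\,T(z^\star)=\bar T$, then
$D^\star=\{\delta:G(\delta-)=0\}$. Each of these sets is empty or a half-line. So $K^\star$ is nonempty and
bounded only when $0<\E\,T(z^\star)<\bar T$.
\end{remark}

\subsection{The general mechanism}\label{sec:general}
Replace $\F$ by a nonempty compact set $\mathcal Z\subset\mathbb R^n$ whose convex hull is a polytope. Let
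$J(u,z)=\Delta u^\top q(z)-C(z)$ with $q$ and $C$ linear, and keep Definition~\ref{def:losses}. A forecast $u$
passes through a map $g:\mathbb R^H\to\mathbb R^H$ before use. Its deployed regret is $\Pi^\star(p)-J(p,\hat z)$,
where a fixed rule selects $\hat z$ among the optimal decisions at $g(u)$.

\begin{assumption}[Near conservation]\label{ass:cons}
For some $r\ne0$, $a\ge0$, $b\in\mathbb R$ and linear $T$, we have $T\ge0$ and $\Delta r^\top q=-aT+b$ on
$\mathcal Z$. We again write $\bar T=\max_{\mathcal Z}T$.
\end{assumption}

\begin{theorem}[Weakly identified directions; Theorem~1 of \citealp{mukherjee2026}]\label{thm:general}
Let Assumption~\ref{ass:cons} hold, and put $\Phi(k)=\E\,\ell(\hat p+kr,p)$ and $Y=2\hat p-p$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $|\ell(u+kr,p)-\ell(u,p)|\le2|k|a\bar T$ for all $u,p,k$. When $a=0$, a shift along $r$ changes neither
the loss nor the set of optimal decisions, and $\Phi$ is constant.
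\item When $a>0$, $\Phi$ is convex and its minimizers are the solutions of
\[
\E\,T^-(Y+2kr)\le\E\,T(z^\star)\le\E\,T^+(Y+2kr).
\]
They form the set $D^\star/(2a)$. This set is a nonempty compact interval if
$\min_{\mathcal Z}T<\E\,T(z^\star)<\bar T$, and it lies in $(0,\infty)$ under Assumption~\ref{ass:over}.
\item For $\lambda>0$ and finite second moments, $\Phi(k)+\lambda\,\E[H^{-1}\|\hat p+kr-p\|^2]$ has exactly one
minimizer $k_\lambda$. It satisfies $|k_\lambda-k_{\mathrm{sq}}|\le a\bar TH/(\lambda\|r\|^2)$, where
$k_{\mathrm{sq}}=-r^\top\E(\hat p-p)/\|r\|^2$.
\item Let $a=0$ and $g(p+kr)=v$ for all $k\ge k_0$. Then $\ell(p+kr,p)=0$ for all $k$, and for $k\ge k_0$ the
deployed regret of $p+kr$ is the regret of the decision selected at $v$. For a battery with positive trading
costs and $v=\bar p\1$, where $\bar p>0$ is a price cap, this regret is $\Pi^\star(p)$.
\item Let $g(u)_t=g_t(u_t)$, with $g_t$ constant on an open interval around $u_t$ for each $t\in S$. Moving
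these coordinates within their intervals leaves $\ell(g(u),p)$ unchanged, and its chain-rule subgradients vanish
on $S$. For any $g$ that is differentiable at $u$ with $Dg(u)e_j=0$, they vanish in coordinate $j$.
\item If $\zeta^\top r\ne0$ and $\hat L\in\mathbb R$, the anchored forecast
$u-(\zeta^\top u/\zeta^\top r)r+\hat Lr$ is invariant under shifts of $u$ along $r$.
\end{enumerate}
\end{theorem}

The original statement prints the shift as $kv$, which we read as $kr$. The positive costs in (iv) are implicit
there and explicit in Theorem~2(ii) of that paper.

\begin{remark}[Compactness is enough]\label{rem:compact}
Theorem~\ref{thm:general} holds for every nonempty compact $\mathcal Z\subset\mathbb R^n$. The polygon of
Section~\ref{sec:merit} becomes a compact convex set. Its upper boundary $W_\pi$ is concave and upper
semicontinuous on a compact interval. It is therefore continuous, and it is the integral of its right
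derivative, which is finite and nonincreasing in the interior. The proofs use nothing else about the polygon.
\end{remark}

\section{Implications and limitations}\label{sec:impl}
\subsection{Comparison of the proofs}
Both proofs start from \eqref{eq:shift}. The original then uses four separate arguments, listed in
Table~\ref{tab:compare}. Here the only optimization step is to find the top of a function that first rises and
then falls (Lemma~\ref{lem:merit}). That step gives the optimal value and both extreme throughputs together.
After one application of Fubini's theorem to bounded functions, the four conclusions are properties shared by
all distribution functions.

\begin{table}[!htbp]\centering\small
\caption{The four arguments of the original proof and what replaces them.}\label{tab:compare}
\begin{tabular}{p{3.4cm}p{7.4cm}p{3.6cm}}\toprule
Conclusion & \citet{mukherjee2026} & From Proposition~\ref{prop:rep}\\\midrule
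One-sided derivatives & Slopes of the active vertices, then differentiation under the expectation by monotone
convergence & One-sided limits of $G$\\
Monotone throughput & A separate lemma that adds two optimality inequalities & $G$ is nondecreasing\\
$\Phi$ rises for large $k$ & Comparison with idling, an $O(1/k)$ estimate and dominated convergence &
$G(+\infty)=1$\\
$\Phi$ falls for very negative $k$ & Comparison with a schedule of maximal throughput, a second estimate and
dominated convergence & $G(-\infty)=0$\\\bottomrule
\end{tabular}
\end{table}

The representation also describes the minimizers explicitly. For SPO+ on a finite sample, pool the slopes of
$W_Y$ over all days and weight each slope by the length of its segment. The weighted $\tau$-quantiles of this
list, divided by $2(1-\eta)$, are exactly the best shifts.

\subsection{Limitations}
The original proof is already elementary, so the gain lies in having fewer steps and an explicit formula.
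Parts (iv)--(vi) of Theorem~\ref{thm:general} follow directly from the definitions and part (i). We include them
for completeness and claim no simplification. We do not revisit the clipping certificate or the empirical
results of \citet{mukherjee2026}. The function $W_Y$ may have many segments, so the quantile formula need not be
faster to evaluate than their bisection.

\section{Conclusion}
Along a nearly conserved direction, the expected SPO+ and perturbed Fenchel--Young losses are newsvendor costs,
with the marginal value of a random unit of throughput in the role of demand. Throughput matching is the
corresponding quantile condition. The existence, sign and size of the preferred level follow from the position
of that quantile.

\begin{thebibliography}{99}\small
\bibitem[Arrow et~al.(1951)]{arrow1951} K.~J. Arrow, T.~Harris and J.~Marschak. Optimal inventory policy.
\emph{Econometrica}, 19(3):250--272, 1951.
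\bibitem[Berthet et~al.(2020)]{berthet2020} Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P. Vert and
F.~Bach. Learning with differentiable perturbed optimizers. \emph{Advances in Neural Information Processing
Systems}, 33, 2020.
\bibitem[Blondel et~al.(2020)]{blondel2020} M.~Blondel, A.~F.~T. Martins and V.~Niculae. Learning with
Fenchel--Young losses. \emph{Journal of Machine Learning Research}, 21(35):1--69, 2020.
\bibitem[Dantzig(1957)]{dantzig1957} G.~B. Dantzig. Discrete-variable extremum problems. \emph{Operations
Research}, 5(2):266--288, 1957.
\bibitem[Elmachtoub and Grigas(2022)]{elmachtoub2022} A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then
optimize''. \emph{Management Science}, 68(1):9--26, 2022.
\bibitem[Guler et~al.(2020)]{guler2020} A.~U. Guler, E.~Demirovi\'c, J.~Chan, J.~Bailey, C.~Leckie and P.~J.
Stuckey. Divide and learn: A divide and conquer approach for predict+optimize. arXiv:2012.02342, 2020.
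\bibitem[Koenker and Bassett(1978)]{koenker1978} R.~Koenker and G.~Bassett. Regression quantiles.
\emph{Econometrica}, 46(1):33--50, 1978.
\bibitem[Milgrom and Segal(2002)]{milgrom2002} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice
sets. \emph{Econometrica}, 70(2):583--601, 2002.
\bibitem[Moraveji and Rousseau(2026)]{moraveji2026} A.~Moraveji and L.-M. Rousseau. Decision-focused
corrections to statistical forecasts. arXiv:2612.14081, 2026.
\bibitem[Mukherjee and Panda(2026)]{mukherjee2026} D.~Mukherjee and A.~A. Panda. Forecast projection and
decision regret: Theory and evidence from battery arbitrage. arXiv:2611.14030, 2026.
\bibitem[Rockafellar and Royset(2014)]{rockafellar2014} R.~T. Rockafellar and J.~O. Royset. Random variables,
monotone relations, and convex analysis. \emph{Mathematical Programming}, 148:297--331, 2014.
\bibitem[Sinha and Zoltners(1979)]{sinha1979} P.~Sinha and A.~A. Zoltners. The multiple-choice knapsack
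problem. \emph{Operations Research}, 27(3):503--515, 1979.
\bibitem[Xu et~al.(2026)]{xu2026} J.~Xu, C.~Mou, K.~Liu, D.~Xu and Y.~Zhang. Geometric identification in
predict-then-optimize learning. arXiv:2609.33472, 2026.
\bibitem[Zemel(1980)]{zemel1980} E.~Zemel. The linear multiple choice knapsack problem. \emph{Operations
Research}, 28(6):1412--1423, 1980.
\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic companion}\end{center}

\section{Proofs}\label{app:proofs}
\textbf{Proof of Lemma~\ref{lem:merit}.} The maximizers of a linear function over $\conv\F$ are the mixtures of
its maximizers over $\F$. Passing to $\conv\F$ therefore changes neither the maximum nor $T^\pm_\delta$.
Maximizing first over the points with $T(z)=y$ leaves
\[
W_\pi(y)-\delta y=W_\pi(0)+\int_0^y\big(w_\pi(s)-\delta\big)\,ds .
\]
Since $w_\pi$ is nonincreasing, this rises strictly up to $y=|\{w_\pi>\delta\}|$, stays constant up to
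$y=|\{w_\pi\ge\delta\}|$, and then falls strictly. All three formulas follow. Finally, $W_\pi(y)$ is continuous
in $y$ and, because $\F$ is bounded, Lipschitz in $\pi$ uniformly in $y$. So it is jointly continuous, and its
right derivative is measurable. \hfill$\square$

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:rep}.} The storage equations and $x_H=x_0$ give
$\sum_td_t=\eta\sum_tc_t$, which proves \eqref{eq:shift}. Hence $J(Y+\rho k\1,z)=J(Y,z)-\delta T(z)$, and so
$T^\pm(Y+\rho k\1)=T^\pm_\delta(Y)$. Averaging the last two formulas of Lemma~\ref{lem:merit} over $Y$ gives
\eqref{eq:tails}. The first formula, with \eqref{eq:phi} and \eqref{eq:shift}, gives
\[
\Phi(k)-\Phi(0)=\delta\,\E\,T(z^\star)+\bar T\,\E\big[(X-\delta)_+-X_+\big]
=\bar T\,\E\int_0^\delta\big(1-\tau-\1\{X>\xi\}\big)\,d\xi .
\]
The integrand is bounded and has mean $G(\xi)-\tau$, so Fubini's theorem gives \eqref{eq:rep}. \hfill$\square$

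\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}.} We treat both cases of \eqref{eq:cases} together, which covers (v).
If $\bar T=0$, only idling is feasible, $\Phi$ is constant and $K^\star=D^\star=\mathbb R$, so all claims hold.
Let $\bar T>0$ and $\delta=\rho(1-\eta)k$.

(i) The function $G$ is nondecreasing and right-continuous. So \eqref{eq:rep} is convex in $k$, with one-sided
derivatives $\rho(1-\eta)\bar T\,(G(\delta\pm)-\tau)$. By \eqref{eq:tails}, these are the stated expressions.

(ii) By (i), $k\in K^\star$ exactly when $G(\delta-)\le\tau\le G(\delta)$, which is \eqref{eq:matching} by
\eqref{eq:tails}. For $\delta<\delta'$ we have $G(\delta)\le G(\delta'-)$, that is,
$\E\,T^-_\delta(Y)\ge\E\,T^+_{\delta'}(Y)$. If $0<\E\,T(z^\star)<\bar T$, then $0<\tau<1$, and the
$\tau$-quantiles form the nonempty compact interval $[\inf\{G\ge\tau\},\,\inf\{G>\tau\}]$.

(iii) By \eqref{eq:tails}, the assumption reads $G(0)<\tau$. So $G(\delta)\ge\tau$ forces $\delta>0$.

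(iv) By \eqref{eq:tails}, $D^\star$ is the set of $\tau$-quantiles. So $K^\star=D^\star/(\rho(1-\eta))$, and
under the stated condition $\min K^\star\ge\delta_0/(\rho(1-\eta))\to\infty$. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:general}.} Subtract $\min_{\mathcal Z}T$ from $T$ and adjust $b$. This moves
all throughputs by one constant and does not increase $\bar T$, so we may assume that $T$ is affine with
minimum zero. With $\delta=2ak$, Assumption~\ref{ass:cons} gives
\[
J(Y+2kr,z)=J(Y,z)-\delta T(z)+2kb,\qquad
2J(\hat p+kr,z^\star)=2J(\hat p,z^\star)-\delta T(z^\star)+2kb .
\]
The term $2kb$ affects no maximizer and cancels in the loss. If $a=0$ or $\bar T=0$, shifts along $r$ therefore
change neither the loss nor the optimal decisions, and (i) and (ii) hold. Otherwise Lemma~\ref{lem:merit}, whose
proof uses no property of storage, gives \eqref{eq:rep} and \eqref{eq:tails} as before, now with $\delta=2ak$.
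Part (i) is \eqref{eq:rep} for nonrandom $u$ and $p$, together with $|G-\tau|\le1$. Part (ii) is read off $G$ as
in the preceding proof.

(iii) Up to a constant, the penalty is $\lambda H^{-1}\|r\|^2(k-k_{\mathrm{sq}})^2$. The function $\Phi$ is
convex and, by (i), $2a\bar T$-Lipschitz. The sum is strictly convex and coercive, so it has one minimizer.
There the slope of the penalty cancels a subgradient of $\Phi$, which gives
$2\lambda H^{-1}\|r\|^2|k_\lambda-k_{\mathrm{sq}}|\le2a\bar T$.

(iv) By (i), $\ell(p+kr,p)=\ell(p,p)=0$. For $k\ge k_0$ the decision is selected at $v$. For the battery,
$J(\bar p\1,z)=-\big(\bar p(1-\eta)+\omega_b+\eta\omega_s\big)T(z)$, so only idling is optimal at $\bar p\1$, and
idling earns zero.

(v) The stated moves do not change $g(u)$. Entry $j$ of a chain-rule subgradient is
$\psi^\top\partial g(u)/\partial u_j$ for some subgradient $\psi$ of $\ell(\cdot,p)$ at $g(u)$. In both cases
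the partial derivative is zero.

(vi) The linear map $u\mapsto u-(\zeta^\top u/\zeta^\top r)r$ sends $r$ to zero. \hfill$\square$

\end{document}
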